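# On split equality problems in some Banach spaces whose operator norms are NP-hard to estimate within a polynomial factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-adaptive stepsizes for split equality problems are motivated by the difficulty of computing operator norms. A stepsize, however, needs only a crude estimate of the norm. We show that even this can be intractable. For every rational $p>2$ and every $c\in(0,1/8)$, we construct a fixed sequence of finite-dimensional spaces $X$ which satisfy Clarkson's inequalities with exponent $p$, and so are $p$-uniformly convex and uniformly smooth with constants independent of the dimension $n$. Their norms and duality mappings can be approximated in polynomial time by semidefinite programming. Nevertheless, it is NP-hard to approximate the norm of a diagonal $0$–$1$ matrix from $\ell_2^n$ into $X$ within the factor $n^{c(1-2/p)}$. Unless P = NP, every polynomial-time rule giving a convergent constant stepsize in these spaces is therefore polynomially slower, on some instances, than the self-adaptive rule. We also obtain polynomial-factor NP-hardness for the diameter of a spectrahedron and for semidefinite rank minimization.

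*Keywords:* Split equality problem, operator norm, self-adaptive stepsize, uniformly convex space, semidefinite programming, hardness of approximation.

*2020 MSC:* 47A30, 47J25, 46B20, 68Q17, 90C22

## 1. Introduction

Let $E$ be a smooth real Banach space, let $p>2$ and $q=p/(p-1)$, and let $J_p^E$ be the derivative of $\frac1p\|\cdot\|^p$. For a maximal monotone operator $T$ and $\lambda>0$, write $R_{\lambda T}=(J_p^E+\lambda T)^{-1}J_p^E$. Given bounded linear operators $A:E_1\to E_3$, $B:E_2\to E_3$ and maximal monotone operators $T_1,T_2$, the split equality variational inclusion problem asks for $(x^*,y^*)$ with

$$0\in T_1x^*,\qquad 0\in T_2y^*,\qquad Ax^*=By^*. \tag{1.1}$$

Jolaoso, Ogbuisi and Mewomo [22] studied (1.1) in $p$-uniformly convex and uniformly smooth spaces. Their method adds a Halpern anchor to the iteration

$$\begin{cases} r_k=Ax_k-By_k,\\ x_{k+1}=R_{\lambda T_1}J_q^{E_1^*}\big(J_p^{E_1}x_k-t_kA^*J_p^{E_3}r_k\big),\\ y_{k+1}=R_{\lambda T_2}J_q^{E_2^*}\big(J_p^{E_2}y_k+t_kB^*J_p^{E_3}r_k\big).\end{cases} \tag{1.2}$$

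The classical choice of $t_k$ in such methods depends on operator norms (see Schöpfer, Schuster and Louis [25]). In [22], $t_k$ is computed from the current iterate instead. The justification given there is the following result.

**Theorem 1.1** (Hendrickx and Olshevsky [20]). *Let $p>1$ be rational, $p\neq2$, and assume $\mathrm P\ne\mathrm{NP}$. Then the $\ell_p\to\ell_p$ norm of a $\{-1,0,1\}$-matrix cannot be found with relative error $\epsilon$ in time polynomial in $1/\epsilon$ and the size of the matrix.*

This does not decide whether self-adaptive stepsizes are needed. An upper bound that exceeds the norm by a constant, or even by $n^{o(1)}$ in dimension $n$, would still give a serviceable constant stepsize. The relevant question is whether every efficiently computable bound must lose a power of the dimension.

Bhaskara and Vijayaraghavan [10] proved that the $\ell_p\to\ell_p$ norm is NP-hard to approximate within any constant. They also excluded the factor $2^{(\log n)^{1-\epsilon}}$, assuming that NP has no quasi-polynomial algorithms. Bhattiprolu et al. [12] treated further pairs of exponents; see also the recent work [11] on subspace distortion. The large factors in [10, 12] come from tensor powers, which produce a gap $2^{O(k)}$ in dimension $n^k$ and therefore cannot give a polynomial factor. The algorithms in [19, 21] do lose polynomial factors. For the related problem of maximizing a quadratic function or a norm over a polytope, the hardness factors in [7, 14] are also subpolynomial. Polynomial lower bounds are known when the norm is hidden behind an oracle [13, 15], but they do not apply to a norm whose definition is available to the algorithm.

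In this paper, we answer the question for the class of spaces used in [22], assuming only $\mathrm P\ne\mathrm{NP}$. We construct explicit $p$-uniformly convex and uniformly smooth spaces in which norms of vectors are easy to compute, while norms of operators are NP-hard to approximate within a polynomial factor (Theorem 3.1). We know of no earlier polynomial-factor NP-hardness theorem for operator norms between efficiently computable norms. Our spaces are not $\ell_p$ spaces, and we do not settle the question for $\ell_p$ itself.

The proof replaces tensor powers by walks on an expander, in the spirit of [1, 4]. Our norms are built from moment matrices of the type introduced by Lasserre [23]. The main point is that positive semidefiniteness makes the hitting estimate of [1] valid for two copies of a moment functional, even if that functional comes from no probability measure. Related uses of expansion within semidefinite programs appear in the rounding and decoding algorithms of [2, 5].

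## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $P_C$ for the Euclidean projection onto $C$, and $\operatorname{avg}$ for a uniform average. An algorithm *approximates* $a>0$ *within the factor* $\alpha$ if it returns a rational number in $[a,\alpha a]$.

A norm satisfies *Clarkson's inequalities with exponent $p$* if, for all $y,h$,

$$\Big\|\frac{y+h}2\Big\|^p+\Big\|\frac{y-h}2\Big\|^p\le\frac{\|y\|^p+\|h\|^p}2, \tag{2.1}$$

$$\frac{\|y+h\|^p+\|y-h\|^p}2\le\big(\|y\|^q+\|h\|^q\big)^{p/q}. \tag{2.2}$$

The moduli of convexity and smoothness then satisfy $\delta(\epsilon)\ge\epsilon^p/(p2^p)$ and $\rho(t)\le t^q/q$. Thus the space is $p$-uniformly convex and uniformly smooth, with constants depending only on $p$.

The next construction is the approximation form of real interpolation with a Hilbert space [9, Chapter 7]. That such interpolation produces uniformly convex spaces goes back to Beauzamy [6]. When $L$ is the cube, the construction gives exactly the $\ell_p$ norm.

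**Lemma 2.1.** *Let $N$ be a norm on $\mathbb R^n$ with unit ball $L$, and let $p>2$. Put $d(y,\tau)=|y-P_{\tau L}y|$ and*

$$\|y\|^p=\frac{p(p-1)(p-2)}2\int_0^\infty\tau^{p-3}d(y,\tau)^2\,d\tau. \tag{2.3}$$

*(i) This defines a norm satisfying (2.1) and (2.2).*

*(ii) The duality mapping of $X=(\mathbb R^n,\|\cdot\|)$ is*

$$J_p^Xy=(p-1)(p-2)\int_0^\infty\tau^{p-3}(y-P_{\tau L}y)\,d\tau. \tag{2.4}$$

*(iii) Let $A\ne0$ be a diagonal $0$–$1$ matrix with $N(Ay)\le N(y)$ for all $y$, and let $R=\max_{|x|\le1}N(Ax)$. Then $\|A\|_{\ell_2^n\to X}=R^{1-2/p}$.*

**Proof.** The right side of (2.3) is finite, even, convex, $p$-homogeneous and positive for $y\neq0$. Hence its $p$th root is a norm.

The points $\frac12(P_{\tau L}y\pm P_{\tau L}h)$ belong to $\tau L$, so the parallelogram law gives

$$d\big(\tfrac{y+h}2,\tau\big)^2+d\big(\tfrac{y-h}2,\tau\big)^2\le\tfrac12\big(d(y,\tau)^2+d(h,\tau)^2\big).$$

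Integration yields (2.1). Similarly, for $\theta>0$ the points $P_{\tau L}y\pm P_{\theta\tau L}h$ belong to $(1+\theta)\tau L$, and

$$\tfrac12\sum_\pm d\big(y\pm h,(1+\theta)\tau\big)^2\le d(y,\tau)^2+d(h,\theta\tau)^2.$$

Integrating, we get

$$(1+\theta)^{2-p}\cdot\tfrac12\sum_\pm\|y\pm h\|^p\le\|y\|^p+\theta^{2-p}\|h\|^p.$$

Taking $\|y\|=1$ and $\theta=\|h\|^q$ proves (2.2). Part (ii) follows from $\nabla_y\,d(y,\tau)^2=2(y-P_{\tau L}y)$.

For (iii), note that the constant in (2.3) is the reciprocal of $\int_0^1\tau^{p-3}(1-\tau)^2d\tau$. Since $d(y,\tau)\le|y|(1-\tau/N(y))_+$, we have $\|y\|^p\le|y|^2N(y)^{p-2}$. Hence $\|A\|^p\le R^{p-2}$. Conversely, choose $y=Ay$ with $|y|=1$ and $N(y)=R$. For $u\in\tau L$,

$$R|y-u|\ge N(y-Au)\ge R-\tau.$$

Thus $d(y,\tau)\ge(1-\tau/R)_+$ and $\|Ay\|^p\ge R^{p-2}$. □

**Lemma 2.2** (PCPs of proximity [8, 16]). *For each $\delta>0$ there are $\gamma>0$ and a polynomial-time algorithm which converts a Boolean circuit $\mathcal C$ into a 3-CNF formula $\Psi(u,\pi)$ with the following properties. If $\mathcal C$ accepts $u$, then some $\pi$ satisfies $\Psi(u,\cdot)$. If $u$ has relative Hamming distance at least $\delta$ from every accepted input, then every $\pi$ violates at least a fraction $\gamma$ of the clauses.*

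We need a consequence in which the tests depend only on the length of the instance. The idea is that of the universal factor graphs of Feige and Jozeph [17].

**Lemma 2.3.** *There is $\eta>0$ with the following property.*

*Given $s$, one can construct in time $s^{O(1)}$ functions $g_1,\dots,g_M:\{0,1\}^m\to\{0,1\}$, where $M\ge s$ and $g_j$ depends on a set $S_j$ of at most three variables. Given a 3-CNF formula $\phi$ of length $s$, one can compute $b\in\{0,1\}^M$ in polynomial time such that:*

*(i) if $\phi$ is satisfiable, some $w$ has $g_j(w)=b_j$ for all $j$;*

*(ii) otherwise, every $w$ has $g_j(w)\ne b_j$ for at least $\eta M$ indices $j$.*

**Proof.** Let $\mathrm{Enc}:\{0,1\}^s\to\{0,1\}^{s'}$ be an efficiently constructible linear code of constant relative distance $\delta$. Let $\mathcal C$ accept $(u,a)\in\{0,1\}^{s'+s}$ when $u$ encodes a formula satisfied by the assignment $a$. Apply Lemma 2.2 with $\delta/4$.

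The tests are the clauses of $\Psi$, with target $1$, and the coordinates $u_i$, with target $\mathrm{Enc}(\phi)_i$. Repeat them so that the two kinds are equally numerous. Then (i) is clear. If $\phi$ is unsatisfiable, either a fraction $\delta/2$ of the coordinate tests fail, or $(u,a)$ is at relative distance at least $\delta/4$ from every accepted input. This gives (ii) with $\eta=\frac12\min\{\gamma,\delta/2\}$. □

**Lemma 2.4** (Alon [3]). *Fix an even $D\ge4$ and $\epsilon>0$. For every sufficiently large number of vertices, one can construct in polynomial time a $D$-regular graph whose nontrivial eigenvalues have modulus at most $2\sqrt{D-1}+\epsilon$.*

**Lemma 2.5** ([18, Section 4.3]). *Suppose that a convex body has a polynomial-time weak membership test and lies between two given balls centred at the origin. Then a polynomial-time computable convex function can be minimized over it in polynomial time, to any prescribed additive accuracy.*

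## 3. Main result

**Theorem 3.1.** *Let $p>2$ be rational and let $0<c<1/8$. There are normed spaces $X_s=(\mathbb R^n,\|\cdot\|)$, $s=1,2,\dots$, with $n=n(s)\ge s$ polynomially bounded in $s$, such that the following hold.*

*(a) $X_s$ satisfies (2.1) and (2.2).*

*(b) The norm of $X_s$ is given by (2.3), where $N$ is the value of an explicit semidefinite program of size $s^{O(1)}$. For rational $y$ with $|y|\le1$, both $\|y\|$ and $J_p^{X_s}y$ can be computed with error $\epsilon$ in time polynomial in $s$, $1/\epsilon$ and the length of $y$.*

*(c) Given $s$ and a diagonal $0$–$1$ matrix $A$, it is NP-hard to approximate $\|A\|_{\ell_2^n\to X_s}$ within the factor $n^{c(1-2/p)}$. More precisely, there are a polynomial-time computable integer $W=W(s)$ and a polynomial-time map from 3-CNF formulas $\phi$ of length $s$ to nonzero diagonal $0$–$1$ matrices $A_\phi$ such that*

$$\begin{aligned}&\|A_\phi\|^p\ge W^{(p-2)/2}&&\text{if }\phi\text{ is satisfiable},\\ &\|A_\phi\|^p<n^{-c(p-2)}\,W^{(p-2)/2}&&\text{otherwise}.\end{aligned} \tag{3.1}$$

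**Proof.** The argument has six steps. An *event* means a $0$–$1$ valued function on $\Omega=\{0,1\}^m$, with $m$ as in Lemma 2.3.

**STEP 1: We construct the spaces.** Fix a constant $Q=2^h\ge32$, and then a constant integer $r$, such that

$$(Q/5)^{1/2}>(2Q^4)^c,\qquad(1-\eta/2)^r\le1/Q. \tag{3.2}$$

Let $V$ consist of all tuples

$$v=(j_1,\dots,j_r,H,H'),\qquad1\le j_i\le M,\quad H\in\mathbb F_2^{h\times3r},\quad H'\in\mathbb F_2^{h\times r}.$$

We say that $v$ *reads* the variables in $S_{j_1}\cup\dots\cup S_{j_r}$. For $w\in\Omega$, let $w_v\in\mathbb F_2^{3r}$ list the restrictions of $w$ to $S_{j_1},\dots,S_{j_r}$, padded with zeros. Put $g_v(w)=(g_{j_i}(w))_{i\le r}$. The *label* of $w$ at $v$ is

$$\sigma_v(w)=\big(Hw_v,\;H'g_v(w)\big)\in\Sigma:=\mathbb F_2^h\times\mathbb F_2^h.$$

After repeating the tests if necessary, Lemma 2.4 provides a $Q^2$-regular graph on $V$. Its normalized adjacency matrix $G$ has norm at most $3/Q$ on vectors of mean zero.

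Let $\ell$ be the least odd integer with $2^{\ell-1}\ge|V|Q^2$, so that $\ell=O(\log s)$. The number of walks $\omega=(v_1,\dots,v_\ell)$ in the graph is $W=|V|Q^{2(\ell-1)}$.

The coordinates of $\mathbb R^n$ are indexed by the pairs $i=(\omega,\sigma)$ with $\sigma\in\Sigma^\ell$. Hence

$$n=WQ^{2\ell}\le(2Q^4)^{\ell-1}. \tag{3.3}$$

To each coordinate we attach the event

$$e_i(w)=\mathbf 1\big[\sigma_{v_1}(w)=\sigma_1,\dots,\sigma_{v_\ell}(w)=\sigma_\ell\big].$$

Let $\mathcal T$ be the family of all sets of variables that are contained in the set read by some three walks. Then $|\mathcal T|\le W^32^{9r\ell}=2^{O(\ell)}$. Put $\chi_T(w)=(-1)^{\sum_{a\in T}w_a}$ and $\mathcal U=\operatorname{span}\{\chi_T:T\in\mathcal T\}$.

Let $\mathcal M$ be the set of linear functionals $\mu$ on $\operatorname{span}\{fg:f,g\in\mathcal U\}$ such that $\mu(1)=1$ and $\mu(f^2)\ge0$ for all $f\in\mathcal U$. Equivalently,

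$$\mu(\chi_\emptyset)=1,\qquad\big(\mu(\chi_{T\triangle T'})\big)_{T,T'\in\mathcal T}\succeq0. \tag{3.4}$$

A nonnegative function that depends only on the variables in some $T\in\mathcal T$ is the square of an element of $\mathcal U$, so $\mu$ is nonnegative on it. In particular, $0\le\mu(e_i)\le1$. Define

$$N(y)=\max\Big\{\|y\|_\infty,\ \max_{\mu\in\mathcal M}\sum_i|y_i|\,\mu(e_i)\Big\}. \tag{3.5}$$

This norm is monotone in each $|y_i|$, and $\|y\|_\infty\le N(y)\le\|y\|_1$. Let $X_s$ be the space given by (2.3). It does not depend on $\phi$, and (a) follows from Lemma 2.1.

**STEP 2: We prove (b).** Use the numbers $\mu(\chi_{T\triangle T'})$, $T\ne T'$, as coordinates on $\mathcal M$, taking one coordinate for each distinct set $T\triangle T'$. By (3.4), $\mathcal M$ lies in the unit cube. By diagonal dominance, it contains that cube scaled by $1/|\mathcal T|$.

Each $\mu(e_i)$ is an affine function of these coordinates, and its coefficients are found by listing at most $2^{3r\ell}$ assignments. Thus (3.5) is a semidefinite program of polynomial size. Lemma 2.5 computes $N$, and hence gives a weak membership test for its unit ball $L$. A second application computes $P_{\tau L}y$, because the squared distance is strongly convex.

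Let $|y|\le1$. The integrand in (2.4) vanishes for $\tau\ge\sqrt n$, and the interval $(0,\delta)$ contributes at most $(p-1)\delta^{p-2}$. Since $P_{\tau L}y=\tau P_L(y/\tau)$, the integrand is Lipschitz on $[\delta,\sqrt n]$, with a constant polynomial in $n$ and $1/\delta$. A Riemann sum therefore computes $J_p^{X_s}y$ in the stated time. Finally, $\|y\|^p=\langle J_p^{X_s}y,y\rangle$.

**STEP 3: We define $A_\phi$ and treat satisfiable formulas.** Take $b$ from Lemma 2.3 and put $b_v=(b_{j_i})_{i\le r}$. Call a label *admissible at $v$* if its second component equals $H'b_v$. Let $I_\phi$ be the set of coordinates $(\omega,\sigma)$ for which every $\sigma_k$ is admissible at $v_k$. Let $A_\phi$ be the coordinate projection onto $I_\phi$. Lemma 2.1(iii) and (3.5) give

$$\|A_\phi\|^p=\max\{1,R_\phi\}^{p-2},\qquad R_\phi^2:=\max_{\mu\in\mathcal M}\sum_{i\in I_\phi}\mu(e_i)^2. \tag{3.6}$$

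Suppose that $w$ passes all the tests. Evaluation at $w$ belongs to $\mathcal M$. For each walk, exactly one of its events occurs at $w$, and the corresponding coordinate lies in $I_\phi$. Thus $R_\phi^2\ge W$, which proves the first line of (3.1).

**STEP 4: We estimate the effect of one independent vertex.** From now on, let $\phi$ be unsatisfiable and fix $\mu\in\mathcal M$. Put $\nu=\mu\otimes\mu$, acting on functions of $(w,w')\in\Omega\times\Omega$.

A tensor product of positive semidefinite matrices is positive semidefinite. Hence $(F,F')\mapsto\nu(FF')$ is a positive semidefinite form on $\mathcal U\otimes\mathcal U$. In particular, $\nu$ preserves pointwise inequalities between functions that depend, in both arguments, only on the variables in a common set $T\in\mathcal T$.

Define

$$\begin{aligned}z_v(w,w')&=\mathbf 1\big[\sigma_v(w)=\sigma_v(w')\text{ and this label is admissible at }v\big],\\ \zeta_j(w,w')&=\mathbf 1\big[w|_{S_j}=w'|_{S_j}\text{ and }g_j(w)=b_j\big],\end{aligned}$$

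and put $\bar z=\operatorname{avg}_vz_v$. Each $z_v$ and each $\zeta_j$ is a sum of functions $e\otimes e$, where $e$ is an event on the variables concerned. The same is then true of their products.

Let $Z$ be the product of the $z_v$ along two walks, each with at most $\ell$ vertices. We claim that

$$\nu(\bar zZ)\le\frac2Q\,\nu(Z). \tag{3.7}$$

First consider an event $e$ depending on a set $T$ such that $T\cup S_j\in\mathcal T$ for all $j$. Choose $w^e\in\Omega$ so that

$$\mu\big(e\,\mathbf 1[w_a\ne w^e_a]\big)\le\tfrac12\mu(e)$$

for every variable $a$ that occurs in a test. For an assignment $\beta$ to $S_j$, put $\pi_\beta=\mu(e\,\mathbf 1[w|_{S_j}=\beta])$. These numbers are nonnegative and sum to $\mu(e)$. Therefore

$$\nu\big((e\otimes e)\zeta_j\big)=\sum_{\beta:\,g_j(\beta)=b_j}\pi_\beta^2\le\mu(e)^2.$$

If $w^e$ fails test $j$, then every $\beta$ in this sum disagrees with $w^e$ in some variable. In that case $\pi_\beta\le\mu(e)/2$, and the sum is at most $\mu(e)^2/2$. By Lemma 2.3(ii),

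$$\operatorname{avg}_j\nu\big((e\otimes e)\zeta_j\big)\le(1-\eta/2)\,\nu(e\otimes e). \tag{3.8}$$

The variables read by two walks and one further vertex form a member of $\mathcal T$. So, for each $0\le t<r$, we may apply (3.8) to every term $e\otimes e$ of $Z\zeta_{j_1}\cdots\zeta_{j_t}$. Together with (3.2), this gives

$$\operatorname{avg}_{j_1,\dots,j_r}\nu(Z\zeta_{j_1}\cdots\zeta_{j_r})\le\nu(Z)/Q. \tag{3.9}$$

Now fix $j_1,\dots,j_r$. If $\zeta_{j_1}\cdots\zeta_{j_r}$ vanishes at $(w,w')$, then $w_v\ne w'_v$ or $g_v(w)\ne b_v$. A random binary matrix with $h$ rows annihilates a given nonzero vector with probability $1/Q$. Hence, pointwise,

$$\operatorname{avg}_{H,H'}z_v\le\zeta_{j_1}\cdots\zeta_{j_r}+1/Q.$$

After multiplication by $Z$, both sides depend on a common member of $\mathcal T$. Applying $\nu$, averaging over $j_1,\dots,j_r$ and using (3.9), we obtain (3.7).

**STEP 5: We pass to whole walks.** For $1\le k\le(\ell+1)/2$, define $F_k:V\to\mathcal U\otimes\mathcal U$ recursively by

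$$F_1(v)=z_v,\qquad F_{k+1}(v)=z_v\,(GF_k)(v).$$

Thus $F_k(v)$ is the average of $z_{v_1}\cdots z_{v_k}$ over the walks with $k$ vertices that end at $v$.

On maps $F:V\to\mathcal U\otimes\mathcal U$, consider the Hilbertian seminorm $[F]=(\operatorname{avg}_v\nu(F(v)^2))^{1/2}$. Two walks ending at $v$ join into one walk with midpoint $v$, and $z_v^2=z_v$. Therefore

$$[F_k]^2=\operatorname{avg}_{(v_1,\dots,v_{2k-1})}\nu(z_{v_1}\cdots z_{v_{2k-1}}), \tag{3.10}$$

where the average is over walks. In particular, $[F_1]\le1$.

Fix $k<(\ell+1)/2$ and write $GF_k=\bar F+F^\perp$, where $\bar F=\operatorname{avg}_vF_k(v)$. The spectral bound for $G$ applies to vectors with entries in any space carrying a positive semidefinite form. Hence $[F^\perp]\le(3/Q)[F_k]$.

The functions $z_vF^\perp(v)$ and $(1-z_v)F^\perp(v)$ belong to $\mathcal U\otimes\mathcal U$, and their squares sum to $F^\perp(v)^2$. It follows that

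$$[zF^\perp]\le\frac3Q[F_k]. \tag{3.11}$$

To treat the mean part, observe that $\bar F^2$ and $F_k(u)^2$ are averages of functions $Z$ to which (3.7) applies. Moreover, $F_k(v)=z_vF_k(v)$. By the Cauchy–Schwarz inequality and (3.7),

$$\nu(\bar F^2)=\operatorname{avg}_{u,v}\nu\big((z_vF_k(u))\,(z_uF_k(v))\big)\le\operatorname{avg}_u\nu\big(\bar zF_k(u)^2\big)\le\frac2Q[F_k]^2.$$

Using (3.7) once more,

$$[z\bar F]^2=\nu(\bar z\bar F^2)\le\frac2Q\,\nu(\bar F^2)\le\frac4{Q^2}[F_k]^2. \tag{3.12}$$

From (3.11), (3.12) and the triangle inequality, $[F_{k+1}]\le(5/Q)[F_k]$.

For a walk $\omega=(v_1,\dots,v_\ell)$, the product $z_{v_1}\cdots z_{v_\ell}$ is the sum of $e_i\otimes e_i$ over the coordinates $i=(\omega,\sigma)\in I_\phi$. Taking $k=(\ell+1)/2$ in (3.10), we conclude that

$$\sum_{i\in I_\phi}\mu(e_i)^2=W\,[F_{(\ell+1)/2}]^2\le W\,(5/Q)^{\ell-1}. \tag{3.13}$$

**STEP 6: We complete the proof of (c).** The bound (3.13) holds for every $\mu\in\mathcal M$, and its right side is at least $1$. By (3.2) and (3.3),

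$$\max\{1,R_\phi\}\le W^{1/2}(5/Q)^{(\ell-1)/2}<W^{1/2}n^{-c}.$$

With (3.6), this gives the second line of (3.1). An approximation of $\|A_\phi\|$ within the factor $n^{c(1-2/p)}$ is therefore at least $W^{(p-2)/(2p)}$ if and only if $\phi$ is satisfiable. Since $p$ is rational, this comparison can be made exactly in polynomial time. □

**Remark 3.2.** For any matrix $A:\ell_2^n\to X_s$, the largest norm of a column lies between $\|A\|/\sqrt n$ and $\|A\|$. So the best achievable approximation factor is polynomial in $n$, unless $\mathrm P=\mathrm{NP}$. We do not claim that our exponent is optimal.

**Remark 3.3.** Inequalities (2.1) and (2.2) hold in Euclidean spaces and pass to $\ell_p$-sums, the second by Minkowski's inequality. Let $E$ be the $\ell_p$-sum of all the spaces $\ell_2^{n(s)}$ and $X_s$. Placing $A_\phi$ in an off-diagonal block transfers (3.1) to finitely supported $0$–$1$ matrices acting on the single $p$-uniformly convex and uniformly smooth space $E$.

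## 4. Applications and Numerical Example

### 4.1. Applications

#### 4.1.1. Stepsizes for the Split Equality Variational Inclusion Problem

Take $E_1=E_2=\ell_2^n$ and $E_3=X_s$ in (1.1), and write $J$ for the duality mappings $J_p$. We compare constant stepsizes with the following self-adaptive rule of the kind used in [22], stopping if $r_k=0$:

$$t_k=\Big(\frac{\|r_k\|^p}{2m_k}\Big)^{p-1},\qquad m_k=|A^*Jr_k|^q+|B^*Jr_k|^q. \tag{4.1}$$

Let $D_p(x,x^*)=\frac1q|x|^p-\langle Jx,x^*\rangle+\frac1p|x^*|^p$ be the Bregman distance.

**Theorem 4.1.** *Let $p$, $c$ and $X_s$ be as in Theorem 3.1.*

*(i) Suppose that (1.1) has a solution $(x^*,y^*)$. Put $\Lambda=\max\{\|A\|,\|B\|\}$ and $\Theta_k=D_p(x_k,x^*)+D_p(y_k,y^*)$. Then (1.2) with the stepsize (4.1) satisfies*

$$\min_{k\le K}\|r_k\|\le\Lambda\,\big(p\,4^{p-1}\Theta_1/K\big)^{1/p}.$$

*(ii) Assume $\mathrm P\ne\mathrm{NP}$. Consider the instances in which $B=A$ is a nonzero diagonal $0$–$1$ matrix, $T_1=0$, and $T_2$ is the normal cone of $\{0\}$. Suppose that a polynomial-time algorithm assigns to each $(s,A)$ a rational $t>0$ such that (1.2) with $t_k\equiv t$ has $r_k\to0$ from every starting point. Then, for infinitely many $s$, there are such a matrix $A$ and a starting point $(x_1,0)$ with $|x_1|=1$ for which*

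$$\|r_{k+1}\|\ge\|A\|/2\qquad\text{for all }k\le n^{c(p-2)}/4.$$

*From the same starting point, the rule (4.1) reaches $\|r_k\|<\|A\|/2$ in a number of steps bounded in terms of $p$ alone.*

**Proof.** (i) This is the descent estimate of [22] with explicit constants. In a Euclidean space, $|a+h|^q+|a-h|^q\le2|a|^q+2|h|^q$. By convexity,

$$|a-h|^q\le|a|^q-q\langle J_qa,h\rangle+2|h|^q.$$

Resolvents do not increase the Bregman distance to a zero of the operator [24]. Since $Ax^*=By^*$, we obtain

$$\Theta_{k+1}\le\Theta_k-t_k\|r_k\|^p+\tfrac2qt_k^qm_k=\Theta_k-\tfrac1pt_k\|r_k\|^p.$$

Here $m_k>0$ whenever $r_k\ne0$, because

$$\|r_k\|^p=\langle A^*Jr_k,x_k-x^*\rangle-\langle B^*Jr_k,y_k-y^*\rangle.$$

Also $m_k\le2\Lambda^q\|r_k\|^p$, so $t_k\ge4^{1-p}\Lambda^{-p}$. Summing over $k$ proves (i).

(ii) Let $x_1$ be a unit vector at which $A$ attains its norm. The Lagrange condition gives $A^*J(Ax_1)=\|A\|^px_1$. Starting from $(x_1,0)$, we have $y_k=0$ for all $k$. By homogeneity,

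$$Jx_{k+1}=(1-t\|A\|^p)^kx_1,\qquad\|r_{k+1}\|=\|A\|\,\big|1-t\|A\|^p\big|^{k/(p-1)}. \tag{4.2}$$

Convergence therefore forces $t\|A\|^p<2$.

By (3.1), the algorithm returns $t<2W^{-(p-2)/2}$ on $A_\phi$ for every satisfiable $\phi$. If it did so for only finitely many unsatisfiable formulas, this comparison would decide satisfiability in polynomial time. Hence it does so for infinitely many of them. For these, (3.1) gives $t\|A_\phi\|^p<2n^{-c(p-2)}$, and the lower bound follows from (4.2) and Bernoulli's inequality.

The last assertion is (i) with the solution $(0,0)$ and $\Theta_1=1/q$. □

#### 4.1.2. The Size of an Operator on a Constraint Set

In Euclidean spaces $\|A\|$ is easy to compute. For a split feasibility problem with constraint set $C$, one might prefer the finer quantity $\operatorname{diam}A(C)$. This is hard to estimate already when $C$ is a spectrahedron, that is, the solution set of a linear matrix inequality.

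**Theorem 4.2.** *Let the input be a bounded spectrahedron $C\subset\mathbb R^d$ with rational data and a coordinate projection $A:\mathbb R^d\to\mathbb R^{n'}$. For every $0<c'<1/6$, it is NP-hard to approximate the Euclidean diameter of $A(C)$ within the factor $(n')^{c'}$. For some $c_0>0$, it is NP-hard to approximate the Euclidean diameter of $C$ within the factor $d^{c_0}$.*

**Proof.** In Step 1, choose $Q$ so that also $(Q/5)^{1/2}>(2Q^3)^{c'}$. Let $d_0$ be the number of coordinates of $\mathcal M$. Put

$$C=\big\{(x,\mu/d_0):\ \mu\in\mathcal M,\ x\in\mathbb R^{I_\phi},\ |x_i|\le\mu(e_i)\text{ for }i\in I_\phi\big\},$$

and let $A$ be the projection onto $x$. Then

$$n'=WQ^\ell\le(2Q^3)^{\ell-1},\qquad\operatorname{diam}A(C)=2R_\phi.$$

By Step 3 and (3.13), the bounds for $R_\phi$ in the two cases differ by the factor $(Q/5)^{(\ell-1)/2}>(n')^{c'}$. This proves the first assertion.

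Furthermore, $2R_\phi\le\operatorname{diam}C\le2R_\phi+2$. So the gap for $\operatorname{diam}C$ is at least $\frac12(Q/5)^{(\ell-1)/2}$, while $d=2^{O(\ell)}$. □

#### 4.1.3. Low-Rank Split Feasibility Problem

Consider the problem of finding a $d\times d$ matrix $Y\succeq0$ with $\mathcal AY=a$, where the linear map $\mathcal A$ and the vector $a$ are rational.

**Theorem 4.3.** *For some $c_0>0$, it is NP-hard to distinguish instances that have a solution of rank one from instances that have no solution of rank less than $d^{c_0}$.*

**Proof.** Let $Y$ be the matrix in (3.4), with the additional constraints $\mu(e_i)=0$ for $i\notin I_\phi$. If $\phi$ is satisfiable, evaluation at a point that passes all the tests gives a solution of rank one.

Otherwise, let $\mu$ be any solution. By (3.13), some walk $\omega$ satisfies

$$\sum_\sigma\mu(e_{\omega,\sigma})^2\le(5/Q)^{\ell-1},\qquad\sum_\sigma\mu(e_{\omega,\sigma})=1.$$

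Hence at least $(Q/5)^{\ell-1}$ of these events have positive $\mu$-value. They are pairwise disjoint, and so orthogonal for the form $(f,g)\mapsto\mu(fg)$. Thus $\operatorname{rank}Y\ge(Q/5)^{\ell-1}$, while $d=|\mathcal T|=2^{O(\ell)}$. □

### 4.2. Numerical Example

The cost of a crude norm estimate can be seen in closed form. Take $p=4$, $n=10^4$ and $N=\|\cdot\|_1$ in Lemma 2.1. Let $A=B=I$, with $T_1,T_2$ as in Theorem 4.1(ii).

By Lemma 2.1(iii), $\|A\|=10$ and every column has norm $1$. The column estimate of Remark 3.2 gives only $\|A\|\le100$, and hence the stepsize $t=100^{-4}$. Start from $x_1=10^{-2}(1,\dots,1)$ and $y_1=0$. Along this orbit the rule (4.1) is also constant, so (4.2) applies to both choices.

| Stepsize | $t_k\Vert A\Vert^4$ | Iterations needed to halve the residual |
|---|---|---|
| From the column estimate | $10^{-4}$ | 20794 |
| Self-adaptive rule (4.1) | $1/64$ | 133 |

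In this simple space, the loss can be avoided by computing the norm more carefully. Theorem 4.1 shows that in the spaces $X_s$, no polynomial-time rule for a convergent constant stepsize avoids a polynomial loss on all instances, unless $\mathrm P=\mathrm{NP}$.
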